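\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\tv}{d_{\mathrm{TV}}}

\begin{document}

\title{Occupancy of longest-connected-queue systems,\\
uniformly in size, connectivity and load}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Markovian model of Alanyali and Dashouk, in which one
server attends $n$ identical queues, each connected with probability
$q$. Under the longest connected queue (LCQ) policy we show that the
mean equilibrium occupancy exceeds an explicit mean-field value by
between $0$ and $40\rho/(1-\rho)$ packets, for every $n$, every
$q\in(0,1)$ and every load $\rho<1$. We also obtain the asymptotic
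law of the occupancy in total variation. If $q\ge(\log n)/n$ and $q$
is bounded away from one, this covers all stable loads bounded away
from zero. For a fixed arrival rate, with $nq\to\infty$ and $q$
bounded away from one, the known birth-death approximation is valid
if and only if $nq^{3/2}\to\infty$. For the policy that inspects
$d\ge2$ sampled queues, the mean-field error is
$O((1-\rho)^{-1-1/d})$ packets, uniformly in $n$ and $d$.
\end{abstract}

\section{Introduction}

A transmitter that serves many users over fluctuating channels can
choose, at each transmission, only among the users whose channels
are currently good. In the on/off model of this situation each of
$n$ queues is connected independently with probability $q$. The LCQ
policy serves a longest connected queue, and its cheaper variant
LCQ($d$) serves the longest of $d$ sampled connected queues. We take
packet arrival rate $\lambda$ per queue and transmission rate $n$,
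so that the load is $\rho=\lambda/(1-(1-q)^n)$. Our aim is to
describe the equilibrium without holding any of these parameters
fixed.

Tassiulas and Ephremides~\cite{TE} introduced LCQ and proved that it
minimizes occupancy in symmetric systems. For slotted models,
occupancy bounds that do not grow with $n$ are given
in~\cite{GMT,Neely}. The bound of Neely~\cite{Neely} for balanced
traffic has order $(1-\rho)^{-1}\log(1/(1-\rho))$, with a constant
that depends on $q$. Heavy-traffic limits for a fixed number of
queues are obtained in~\cite{Stolyar,ES}.

The work closest to ours is that of Alanyali and Dashouk~\cite{AD},
who let $n\to\infty$ with $q$, $d$ and $\lambda$ fixed. For LCQ they
find that the total occupancy converges to the equilibrium value $B$
of a birth-death process with birth rate $\lambda$ and death rate
$1-(1-q)^j$ in state $j$. For LCQ($d$) they find that the empirical
distribution of queue lengths converges to the fixed point of a
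mean-field equation. Neither limit comes with an error estimate.
Dieker and Suk~\cite{DS} later proved fluid and diffusion limits for
the sampling policy over finite time intervals, with $\lambda$
fixed, $d\to\infty$ and $d=o(n)$. The general methods of
Ying~\cite{Ying} and Gast~\cite{Gast} give errors of order $1/n$ for
a fixed smooth and stable mean-field model, with constants that
depend on the model. They have been extended to certain
heavy-traffic regimes for routing policies~\cite{HLY}.

Our main result is that one recursion describes LCQ at all parameter
values. Let $v_0=1$ and
\[
v_k=\frac{\log(1-\lambda v_{k-1})}{n\log(1-q)},\qquad k=1,2,\dots.
\]
We prove that for all $n\ge1$, $q\in(0,1)$ and $\rho<1$ the total
occupancy $S$ in equilibrium satisfies
\begin{equation}\label{eq.main}
0\;\le\;E[S]-n\sum_{k\ge1}v_k\;\le\;\frac{40\rho}{1-\rho}.
\end{equation}
Thus the error for the entire system is at most a constant multiple
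of the occupancy of a single M/M/1 queue, and this order is attained
in heavy traffic. The length of one queue is within Wasserstein
distance $40\rho/(n(1-\rho))$ of the law with tail probabilities
$v_k$. Also $E[S]\le 4q^{-1}\log(1/(1-\rho))+40\rho/(1-\rho)$, so
that in the present symmetric model the product in Neely's bound
becomes a sum.

We then determine the law of $S$ for large $n$, assuming that
$\lambda$ is bounded away from zero and $q$ is bounded away from
one. If $(1-q)^n=o(1-\lambda)$, then $S$ is asymptotically
equivalent in total variation to $B+\lfloor n\sum_{k\ge2}v_k\rfloor$.
The shift may be dropped exactly when it is small compared with the
standard deviation of $B$. This is always so for fixed $q$, and for
fixed $\lambda$ it is so if and only if $nq^{3/2}\to\infty$. If
$1-\rho=o(q)$ and $nq\ge1$, then $S$ is asymptotically a geometric
variable shifted by the mean-field occupancy. When $q\ge(\log n)/n$
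these two results cover every load up to capacity.

For LCQ($d$), $d\ge2$, we prove the analogue of~(\ref{eq.main}) with
right hand side $C(1-\rho)^{-1-1/d}$, where $C$ is an absolute
constant. A second bound shows that the mean-field law of a single
queue is accurate whenever $n(1-\rho)\to\infty$, however $d$ varies
with $n$.

The mean-field bounds use no limit process. Let $S_k$ count the
packets in position $k$ or higher in their queues. The drift of
$(S_k)$ is convex, so Jensen's inequality makes the mean-field value
a lower bound. The key observation is that in the variables
$(1-q)^{-S_k}$ the drift is concave, so the same inequality gives an
upper bound, namely the mean-field value at load $\rho/(1-q)$. When
that load is too high we compare with a policy that synchronizes
admissions with transmissions. The change of variables is a
Cole--Hopf transform of the kind used for exclusion
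processes~\cite{Gartner,BCS}, and exponential test functions are
familiar in queueing from the transform method~\cite{HM}. We also
borrow the coupling of~\cite{TE}, the idea of a traffic
regulator~\cite{Cruz}, a decomposition of Fuhrmann--Cooper
type~\cite{FC}, and Stein's method for birth-death laws~\cite{BX}.

Section~\ref{sec.model} sets up the model, and
Section~\ref{sec.bounds} proves the bounds that are common to the
two policies. Sections~\ref{sec.lcq} and~\ref{sec.lcqd} treat LCQ
and LCQ($d$). Section~\ref{sec.final} discusses the longest queue
and what remains open.

\section{Queueing Model}\label{sec.model}

Packets arrive at each of $n$ queues in independent Poisson streams
of rate $\lambda>0$. Scheduling instants form a Poisson process of
rate $n$, and at each of them every queue is connected with
probability $q\in(0,1)$, independently of everything else. Put
\[
\alpha=1-(1-q)^n,\qquad \rho=\lambda/\alpha,\qquad \eps=1-\rho,
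\]
and assume $\rho<1$. We discard the instants at which no queue is
connected and rescale time so that the others, called {\em offers},
occur at rate one. The total arrival rate is then $\rho$.

At each offer a random set of queues is presented, and a longest
queue in the set loses a packet if it has one. Under LCQ this is the
set of connected queues. Under LCQ($d$), where $d\ge2$, it consists
of $d$ independent uniform samples. These conventions give the
transition rates of~\cite{AD}. The offered set meets a given set of
$j$ queues with probability $F(j)$, where
\[
\begin{array}{lll}
F(x)=(1-e^{-\theta x})/\alpha, & \theta=-\log(1-q), & \mbox{for LCQ},\\[3pt]
F(x)=1-(1-x/n)^d, & \theta=d/n, & \mbox{for LCQ}(d).
\end{array}
\]
In both cases $F$ is increasing and concave on $[0,n]$, with
$F(0)=0$ and $F(n)=1$. In particular $F(x)\ge x/n$.

Let $m_k$ be the number of queues with at least $k$ packets, so that
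$m_0=n$, and let
\[
\bm=(m_k)_{k\ge0},\qquad S_k=\sum_{j\ge k}m_j\quad(k\ge1),\qquad S=S_1 .
\]
The process $\bm(\cdot)$ is Markov, and
\begin{equation}\label{eq.rates}
S_k\leftarrow
\begin{cases}
S_k+1 & \mbox{at rate } \rho\, m_{k-1}/n,\\
S_k-1 & \mbox{at rate } F(m_k).
\end{cases}
\end{equation}
Unless stated otherwise, variables without a time argument are in
equilibrium.

For $r\in[0,1)$ the mean-field profile at load $r$ is defined by
\begin{equation}\label{eq.fixed}
\mu_0(r)=n,\qquad F(\mu_k(r))=r\mu_{k-1}(r)/n,\qquad k\ge1.
\end{equation}
We write $s_k(r)=\sum_{j\ge k}\mu_j(r)$ and $s=s_1$. Each $\mu_k(r)$
increases with $r$ and $\mu_k(r)\le r\mu_{k-1}(r)$, so
$s(r)\le nr/(1-r)$. For LCQ, $\mu_k(\rho)=nv_k$.

The next lemma collects standard facts. Part (c) is essentially the
optimality theorem of~\cite{TE}.

\begin{lemma}\label{lem.couple}
(a) The process $\bm(\cdot)$ is ergodic and $E[S]\le n\rho/\eps$.

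(b) Started empty, $\bm(t)$ is stochastically nondecreasing in $t$
and in $\rho$, in the coordinatewise order.

(c) Consider a second system with the same $n$ and $\rho$, whose
offered sets meet any $j$ given queues with probability
$\tilde F(j)\le F(j)$. Suppose that it serves at most one packet
from each offered set, by any nonanticipating rule. If both systems
start empty, its total occupancy at time $t$ is stochastically at
least $S(t)$.
\end{lemma}

\begin{proof}
By~(\ref{eq.rates}) the drift of $\sum_kS_k$ is
$\rho+\sum_{k\ge1}(\rho m_k/n-F(m_k))\le\rho-\eps S/n$. Part (a)
follows from the Foster--Lyapunov criterion.

Rank the queues by decreasing length. An arrival adds a packet at a
uniform rank, and an offer removes a packet, if possible, at a rank
with distribution function $F$. Followed by sorting, both operations
preserve the coordinatewise order. The empty state is minimal and
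additional arrivals only increase the state, so (b) follows.

For (c), give each arrival the same rank $i$ in both systems. At an
offer, couple the smallest offered ranks so that $i\le\tilde\imath$.
We check that the inequalities $S_k\le\tilde S_k$, $k\ge1$, are
preserved. If equality holds at $k$, the neighboring inequalities
give $m_{k-1}\le\tilde m_{k-1}$ and $m_k\ge\tilde m_k$. An arrival
raises $S_k$ only if $i\le m_{k-1}$, and then it also raises
$\tilde S_k$. An offer lowers $\tilde S_k$ only if
$\tilde\imath\le\tilde m_k$, and then it also lowers $S_k$.
\end{proof}

Balancing the rates in~(\ref{eq.rates}) gives, for $k\ge1$ and all
integers $j$,
\begin{equation}\label{eq.balance}
E[F(m_k)]=\rho E[m_{k-1}]/n,\qquad
E[F(m_1)1\{S=j\}]=\rho P(S=j-1).
\end{equation}

\section{Exponential Moments}\label{sec.bounds}

The results of this section hold for both policies. For $u\in[0,1)$
let $a_0(u)=\theta$ for LCQ and $a_0(u)=\theta(1-u)^{-1/d}$ for
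LCQ($d$).

\begin{theorem}\label{thm.exp}
For every $k\ge1$ we have $E[m_k]\ge\mu_k(\rho)$. If $a<0$, or if
$\rho e^a<1$ and $a\ge a_0(\rho e^a)$, then
\[
\log E[e^{aS_k}]\le a\,s_k(\rho e^a).
\]
\end{theorem}

Given $a\ne0$ and a random state $\bm$ with $S<\infty$ and
$E[e^{aS}]<\infty$, define
\[
Z_k=E[e^{aS_k}],\qquad E^{(k)}[X]=E[Xe^{aS_k}]/Z_k,\qquad
x_k=a^{-1}\log(Z_k/Z_{k+1}),
\]
and put $x_0=n$. Since $Z_k\to1$ as $k\to\infty$,
\begin{equation}\label{eq.link}
E^{(k)}[e^{-am_k}]=e^{-ax_k},\qquad
E^{(k)}[e^{am_{k-1}}]=e^{ax_{k-1}},\qquad
\log Z_k=a\sum_{j\ge k}x_j .
\end{equation}
The case $a>0$ of the theorem rests on the following lemma.

\begin{lemma}\label{lem.tilt}
Let $\Phi:[0,n]\to[0,1)$ be nondecreasing and let $a\ge a_0(\Phi(n))$.
Suppose that a random state satisfies $E[e^{aS}]<\infty$ and
$E^{(k)}[F(m_k)]\le\Phi(E^{(k)}[m_{k-1}])$ for all $k\ge1$. Define
$y_0=n$ and $F(y_k)=\Phi(y_{k-1})$. Then
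$\log Z_k\le a\sum_{j\ge k}y_j$ for all $k\ge1$.
\end{lemma}

\begin{proof}
For $x\in[0,n]$, $y\in[0,n)$ and $a\ge a_0(F(y))$ we claim that
\begin{equation}\label{eq.tangent}
F(x)\ge F(y)+F'(y)\,\frac{1-e^{-a(x-y)}}{a}.
\end{equation}
The last fraction is nonincreasing in $a$, so it suffices to take
$a=a_0(F(y))$. For LCQ, (\ref{eq.tangent}) is then an identity. For
LCQ($d$) we have $a=d/(n-y)$ and $F'(y)=a(1-F(y))$, and the claim
reduces to $((n-x)/(n-y))^d\le e^{-a(x-y)}$, which is true.

Suppose that $x_{k-1}\le y_{k-1}$. By~(\ref{eq.link}) and Jensen's
inequality $E^{(k)}[m_{k-1}]\le x_{k-1}$, so
$E^{(k)}[F(m_k)]\le F(y_k)$. On the other hand, (\ref{eq.tangent})
and~(\ref{eq.link}) give
\[
E^{(k)}[F(m_k)]\ge F(y_k)+F'(y_k)(1-e^{-a(x_k-y_k)})/a .
\]
As $F'(y_k)>0$, we get $x_k\le y_k$. Induction and summation finish
the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.exp}]
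By~(\ref{eq.balance}) and concavity $F(E[m_k])\ge\rho E[m_{k-1}]/n$,
and the first assertion follows by induction. The drift of
$e^{aS_k}$ is
\begin{equation}\label{eq.drift}
(1-e^{-a})\,e^{aS_k}\left(\rho e^am_{k-1}/n-F(m_k)\right).
\end{equation}

Let $a<0$. Then $e^{aS_k}$ is bounded, so~(\ref{eq.drift}) has mean
zero in equilibrium. Jensen's inequality and~(\ref{eq.link}) now
give $E^{(k)}[m_k]\le x_k$ and $E^{(k)}[m_{k-1}]\ge x_{k-1}$. Hence
\[
F(x_k)\ge E^{(k)}[F(m_k)]=\rho e^aE^{(k)}[m_{k-1}]/n\ge\rho e^ax_{k-1}/n .
\]
Thus $x_k\ge\mu_k(\rho e^a)$ for all $k$, which proves this case.

Let $a>0$, and consider the state at time $t$ of a system started
empty. Its occupancy is bounded by a Poisson variable, so its
exponential moments are finite. By Lemma~\ref{lem.couple}(b) they
are nondecreasing in $t$, so~(\ref{eq.drift}) has nonnegative mean.
Apply Lemma~\ref{lem.tilt} with $\Phi(x)=\rho e^ax/n$, and let
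$t\to\infty$ using Fatou's lemma.
\end{proof}

To apply Theorem~\ref{thm.exp} we need to know how fast $s(r)$
changes with $r$. For $r\in(0,1)$ and $u\in[0,1)$ let
$H(u)=\sum_{k\ge1}y_k$, where $F(y_1)=u$ and $F(y_{k+1})=ry_k/n$.
Then $H(r)=s(r)$ and
\begin{equation}\label{eq.H}
H(F(x))=x+H(rx/n).
\end{equation}

\begin{lemma}\label{lem.sens}
For $0\le u\le u'<1$ and $0\le r_1\le r_2<1$,
\[
H(u')-H(u)\le\frac2\theta\log\frac{1-u}{1-u'},\qquad
s(r_2)-s(r_1)\le\frac4\theta\log\frac{1-r_1}{1-r_2}.
\]
\end{lemma}

\begin{proof}
Fix $r\in(0,1)$. For LCQ($d$) let $\bar x=n$. For LCQ, extend $F$ to
$[0,\infty)$ by its formula and let $\bar x>n$ solve
$F(\bar x)=r\bar x/n$. In both cases $\bar u=F(\bar x)$ satisfies
$\bar u\ge\max\{1,r\bar x/n\}$, and
\begin{equation}\label{eq.hazard}
\frac{F'(x)}{\bar u-F(x)}\ge\frac\theta2+\frac1{\bar x-x},\qquad 0\le x<n.
\end{equation}
Indeed, for LCQ($d$) the left side is $d/(n-x)$ and $d\ge2$. For LCQ
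it is $J(\theta(\bar x-x))/(\bar x-x)$, where $J(z)=z/(1-e^{-z})$
satisfies $J(z)\ge1+z/2$ and $J'(z)\le1$.

Let $H_N$ be the sum of the first $N$ terms of $H$. We claim that
$H_N'(u)\le2/(\theta(\bar u-u))$. This is trivial for $N=0$. If it
holds for $N$, then
\[
F'(x)H_{N+1}'(F(x))=1+\frac rnH_N'(rx/n)
\le1+\frac{2}{\theta(\bar x-x)}
\le\frac2\theta\,\frac{F'(x)}{\bar u-F(x)},
\]
so it holds for $N+1$. Since $\bar u\ge1$, integrating and letting
$N\to\infty$ proves the first inequality.

Next let $u_k=F(\mu_k(r))=r\mu_{k-1}(r)/n$ and $w_k=u_k/(\bar u-u_k)$.
Integrating~(\ref{eq.hazard}) gives
$\bar u/(\bar u-F(x))\ge(1+\theta x/2)\bar x/(\bar x-x)$, that is,
\[
\frac{F(x)}{\bar u-F(x)}\ge\Big(1+\frac{\theta\bar x}2\Big)\frac{x}{\bar x-x}.
\]
At $x=\mu_k(r)$ the left side is $w_k$, and
$x/(\bar x-x)\ge w_{k+1}$. Therefore
$\sum_kw_k\le(1+2/(\theta n))w_1$. For LCQ($d$) we have
$w_1=r/(1-r)$ and $\theta n\ge2$. For LCQ we have
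$w_1=n/(\bar x-n)$ and
\[
\frac{1-r}{r}=\frac{J(\theta\bar x)-J(\theta n)}{J(\theta n)}
\le\frac{\theta(\bar x-n)}{1+\theta n/2}.
\]
In both cases $\sum_kw_k\le2r/(1-r)$. The chain rule, applied to
each occurrence of $r$ in~(\ref{eq.fixed}), now yields
\[
r\frac{d}{dr}\sum_{k=1}^N\mu_k(r)=\sum_{k=1}^Nu_kH'_{N-k+1}(u_k)
\le\frac2\theta\sum_kw_k\le\frac{4r}{\theta(1-r)} .
\]
Divide by $r$, integrate, and let $N\to\infty$.
\end{proof}

Theorem~\ref{thm.exp} gives no upper bound on $E[S]$ when $\eps$ is
much smaller than $\theta$. The next result covers such loads.

\begin{prop}\label{prop.reg}
Let $\rho<r<1$ and let $a>0$ satisfy $a\ge a_0(1-e^{-a}(1-r))$. If
$\beta=2a(1+e^a)/\theta$ is less than $n$, then
\begin{equation}\label{eq.reg}
E[S]\le s(r)+\frac{\rho}{r-\rho}+\frac{\beta r\,(1+s(r)/n)}{1-\beta/n}.
\end{equation}
\end{prop}

\begin{proof}
Consider the following rule, started empty. Each arriving packet is
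marked as held. Immediately after each offer a token is issued with
probability $r$. The token releases the oldest held packet, or, if
there is none, creates a dummy packet in a uniformly chosen queue.
Released and dummy packets form the {\em inner system}. At an offer
the server attends a longest offered queue of the inner system.

The number of held packets is an M/M/1 queue with rates $\rho$ and
$r$, so its mean is at most $\rho/(r-\rho)$. By
Lemma~\ref{lem.couple}(c) it remains to bound the mean inner
occupancy, uniformly in time, by the other two terms
of~(\ref{eq.reg}).

The matching of tokens to packets does not depend on which queues
the packets belong to. Hence tokens feed independent uniform queues,
and the inner system is a Markov chain in which one step consists of
an offer followed, with probability $r$, by an arrival. Let $\bm$ be
its state after a given number of steps. Write $f=F(m_k)$ and
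$U=rm_{k-1}/n$. An offer cannot increase $m_{k-1}$, so the next step
multiplies $e^{aS_k}$, in conditional mean, by at most
\[
\big(1-(1-e^{-a})f\big)\big(1+(e^a-1)U\big)
=1+(1-e^{-a})\big(e^aU-f-(e^a-1)fU\big).
\]
As in Lemma~\ref{lem.couple}(b), the chain is stochastically
nondecreasing in the number of steps. Thus
$E^{(k)}[e^aU-f-(e^a-1)fU]\ge0$. Using first $fU\ge0$ and then
$fU\ge f+U-1$, we obtain
\[
E^{(k)}[f]\le T(E^{(k)}[U]),\qquad
T(u)=\min\{e^au,\;1-e^{-a}(1-u)\}.
\]
By Lemma~\ref{lem.tilt} and Jensen's inequality, the mean inner
occupancy is at most $\sum_{k\ge1}y_k$, where $y_0=n$,
$u_k=ry_{k-1}/n$ and $F(y_k)=T(u_k)$.

The function $\log((1-u)/(1-T(u)))$ vanishes at $0$, is convex up to
$u=1/(1+e^a)$, and equals $a$ from there on. It is therefore at most
$a(1+e^a)u$. By~(\ref{eq.H}) and Lemma~\ref{lem.sens},
\[
y_k=H(T(u_k))-H(u_{k+1})\le\beta u_k+H(u_k)-H(u_{k+1}).
\]
So every partial sum $Y$ of the $y_k$ satisfies
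$Y\le s(r)+\beta r(1+Y/n)$. Solving for $Y$ completes the proof.
\end{proof}

\section{LCQ}\label{sec.lcq}

We first prove the main theorem. Let $Q$ be the equilibrium length
of a uniformly chosen queue.

\begin{theorem}\label{thm.main}
Under LCQ, for all $n\ge1$, $q\in(0,1)$ and $\rho\in(0,1)$,
\[
s(\rho)\le E[S]\le s(\rho)+\frac{40\rho}{1-\rho}.
\]
Consequently
\[
\sum_{k\ge1}|P(Q\ge k)-v_k|\le\frac{40\rho}{n(1-\rho)},\qquad
E[S]\le\frac4q\log\frac1{1-\rho}+\frac{40\rho}{1-\rho}.
\]
\end{theorem}

\begin{proof}
Theorem~\ref{thm.exp} gives $P(Q\ge k)\ge v_k$. This proves the
lower bound, and shows that the sum above equals
$(E[S]-s(\rho))/n$. Also $s(\rho)\le4\theta^{-1}\log(1/\eps)$ by
Lemma~\ref{lem.sens}, and $\theta\ge q$. It remains to prove that
$E[S]-s(\rho)\le40\omega$, where $\omega=\rho/\eps$. By
Lemma~\ref{lem.couple}(a) we may assume $n\ge41$.

Suppose first that $\theta\le1/2$, and put
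$\kappa=(e^\theta-1)\omega\le1.3\,\theta\omega$. If $\kappa\le1/2$,
then $1-\rho e^\theta=\eps(1-\kappa)>0$. Theorem~\ref{thm.exp} with
$a=\theta$, Jensen's inequality and Lemma~\ref{lem.sens} give
\[
E[S]-s(\rho)\le s(\rho e^\theta)-s(\rho)
\le\frac4\theta\log\frac1{1-\kappa}\le\frac{8\kappa}\theta\le11\omega .
\]
If $\kappa>1/2$, then $2\le1/\theta\le2.6\,\omega$. Apply
Proposition~\ref{prop.reg} with $a=\theta$ and $r=(1+\rho)/2$. Here
\[
s(r)-s(\rho)\le\frac{4\log2}\theta\le7.3\,\omega,\qquad
\frac\rho{r-\rho}=2\omega,\qquad
r\Big(1+\frac{s(r)}n\Big)\le\frac r{1-r}=1+2\omega\le3.3\,\omega .
\]
Since $\beta\le5.3$ and $n\ge41$, the last term of~(\ref{eq.reg}) is
at most $20.2\,\omega$. Thus $E[S]\le s(\rho)+30\omega$ whenever
$\theta\le1/2$.

If $\theta>1/2$, let $\tilde F$ be the LCQ function with parameter
$1/2$ in place of $\theta$. Then $F$ is obtained from $\tilde F$ by
applying a concave function that fixes $0$ and $1$, so
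$F\ge\tilde F$. Lemma~\ref{lem.couple}(c) and the previous case give
$E[S]\le8\log(1/\eps)+30\omega\le38\omega$.
\end{proof}

We turn to the law of $S$. For the rest of this section $n\to\infty$,
the parameters $q$ and $\lambda$ may depend on $n$, and
\begin{equation}\label{eq.standing}
\liminf\lambda>0,\qquad\limsup q<1 .
\end{equation}
In particular $\theta$ is bounded and $\theta\asymp q$, where
$\asymp$ means that the ratio is bounded away from zero and infinity.
We write $\tv$ for the total variation distance between the laws of
two variables, and $G_p$ for a variable with $P(G_p=j)=(1-p)p^j$,
$j\ge0$.

\begin{theorem}\label{thm.heavy}
Assume~(\ref{eq.standing}), $nq\ge1$ and $1-\rho=o(q)$. Then
\[
\tv\big(S,\lfloor s(\rho)\rfloor+G_\rho\big)\to0
\qquad\mbox{and}\qquad
E[S]-s(\rho)\sim\frac{\rho}{1-\rho}.
\]
\end{theorem}

Hence the order of the error in Theorem~\ref{thm.main} cannot be
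improved. The threshold $1-\rho\asymp1/n$ for a single queue is also
sharp. The sum $\sum_k|P(Q\ge k)-v_k|$ tends to zero if
$n\eps\to\infty$, whereas under~(\ref{eq.standing}) it tends to
infinity if $n\eps\to0$ and $nq\ge1$. The proof uses the following
lemma.

\begin{lemma}\label{lem.geom}
Let $\theta$ be bounded and let $p\in(0,1)$ satisfy
$\theta/(1-p)\to\infty$. Let $X$ be a nonnegative integer variable
with $P(X=j)\ge pP(X=j-1)$ for all $j$. Suppose that for some numbers
$z$, depending on $n$,
\[
E[X]\le z+\frac{1+o(1)}{1-p},\qquad
\log E[e^{-\theta(X-z)}]\le o\Big(\frac\theta{1-p}\Big).
\]
Then $\tv(X,\lfloor z\rfloor+G_p)\to0$ and $E[X]-z\sim1/(1-p)$.
\end{lemma}

\begin{proof}
The numbers $(P(X=j)-pP(X=j-1))/(1-p)$ form the law of a variable
$X^0$, and $X$ is distributed as the independent sum $X^0+G_p$.
Hence $E[X^0]-z\le o(1/(1-p))$ and
\[
E[e^{-\theta(X^0-z)}]\le\Big(1+\frac\theta{1-p}\Big)E[e^{-\theta(X-z)}].
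\]
By Jensen's inequality
$\theta E[(z-X^0)^+]\le\log(1+E[e^{-\theta(X^0-z)}])=o(\theta/(1-p))$.
Therefore $(1-p)E|X^0-z|\to0$. Both claims follow, since $p\to1$ and
$\tv(i+G_p,j+G_p)\le(1-p)|i-j|$ for integers $i,j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.heavy}]
We apply Lemma~\ref{lem.geom} with $X=S$, $p=\rho$ and $z=s(\rho)$.
The condition on the probabilities follows from~(\ref{eq.balance}).
Put $N=\theta/\eps\to\infty$. Theorem~\ref{thm.exp} and
Lemma~\ref{lem.sens} give
$\log E[e^{-\theta(S-z)}]\le4\log(1+N)=o(N)$. For the mean, use
Proposition~\ref{prop.reg} with $a=\theta$ and $r=1-\eps/N$. Then
$s(r)-z\le4\theta^{-1}\log N=o(1/\eps)$ and $\rho/(r-\rho)\sim1/\eps$.
The last term of~(\ref{eq.reg}) is $o(1/\eps)$, because $\beta$ is
bounded, $\eps\to0$ and $s(r)/n\le4\log(\theta/\eps^2)$.
\end{proof}

Now let $\pi$ be the equilibrium law of the birth-death process with
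birth rate $\lambda$ and death rate $1-e^{-\theta j}$, and let $B$
have law $\pi$. The ratios $\pi(j)/\pi(j-1)=\lambda/(1-e^{-\theta j})$
decrease, so $\pi$ is log-concave. By Euler's product identity
\begin{equation}\label{eq.euler}
E[z^B]=\prod_{i\ge0}\frac{1-\lambda e^{-\theta i}}{1-\lambda e^{-\theta i}z},
\qquad|z|\le1 .
\end{equation}
Thus $B$ is a sum of independent geometric variables. Put
$L=\log(1/(1-\lambda))=\theta\mu_1(\rho)$ and
$\sigma^2=\mathrm{Var}(B)$. Using~(\ref{eq.euler}) and comparing sums
with integrals, we find
\begin{equation}\label{eq.B}
E[e^{-\theta B}]=1-\lambda,\qquad
E[B]\le\frac L\theta+\frac\lambda{1-\lambda},\qquad
\sigma^2\asymp\frac1{(1-\lambda)^2}+\frac1{\theta(1-\lambda)} .
\end{equation}

\begin{theorem}\label{thm.law}
Assume~(\ref{eq.standing}) and $(1-q)^n=o(1-\lambda)$. Then
\[
\tv\big(S,\;B+\lfloor s_2(\rho)\rfloor\big)\to0 .
\]
\end{theorem}

Write $c=n\theta$ and $\Lambda=c-L$. The hypothesis says that
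$\Lambda\to\infty$, and it implies that $\eps\sim1-\lambda$. We first
show that $s_2$ is then much less sensitive to the load than
Lemma~\ref{lem.sens} allows for $s$.

\begin{lemma}\label{lem.tail}
Under the hypotheses of Theorem~\ref{thm.law}, uniformly in
$0<r_1<r_2\le1-\eps/2$,
\[
s_2(r_2)-s_2(r_1)=O\Big(\frac{\log(r_2/r_1)}{\Lambda\theta\eps}\Big).
\]
Moreover $s_2(\rho)=O(1/(\Lambda\theta\eps))$,
$s_2(\rho)\sim\mu_2(\rho)$, and $ce^{-\theta s_2(\rho)}\to\infty$.
\end{lemma}

\begin{proof}
For $r\le1-\eps/2$ put $z_k=\theta\mu_k(r)$ and
$\dot z_k=r\,dz_k/dr$. Then $1-e^{-z_k}=\alpha rz_{k-1}/c$ and
$z_0=c$. For large $n$ we have $z_1\le L+1$ and
$z_1+\dot z_1\le4/\eps$. Hence
$e^{z_k}/c\le e^{z_2}/c\le1/(\Lambda-1)$ for $k\ge2$, and so
\[
z_k\le e^{z_k}-1\le\frac{z_{k-1}}{\Lambda-1},\qquad
\dot z_k=\frac{\alpha re^{z_k}}{c}(z_{k-1}+\dot z_{k-1})
\le\frac{z_{k-1}+\dot z_{k-1}}{\Lambda-1}.
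\]
Thus $\sum_{k\ge2}(z_k+\dot z_k)=O(1/(\Lambda\eps))$ and
$\sum_{k\ge2}z_k\sim z_2$, which gives the first three claims.
Finally $z_2\le\log c$, so $z_3\to0$ and $\sum_{k\ge3}z_k\to0$.
Since $ce^{-z_2}\ge\Lambda-1$, the last claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.law}]
By passing to subsequences we may assume that each of $\theta$ and
$\eps/\theta$ has a limit in $[0,\infty]$.

If $\eps/\theta\to0$, then Theorem~\ref{thm.heavy} applies to $S$.
By~(\ref{eq.B}), Lemma~\ref{lem.geom} applies to $B$ with $p=\lambda$
and $z=\mu_1(\rho)$. The result follows, because
$\tv(G_\rho,G_\lambda)\le1-\eps/(1-\lambda)\to0$ and a unit shift of
$G_\rho$ costs only $\eps$.

From now on $\theta=O(\eps)$, so that $\sigma\asymp(\theta\eps)^{-1/2}$.
Put
\[
\ell=\lfloor s_2(\rho)\rfloor,\qquad Y=S_2-\ell,\qquad W=S-\ell=m_1+Y .
\]

{\em Step 1: Stein's equation.} For $A\subset\mathbb Z_+$ define
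$g(j)=0$ for $j\le0$, and
\[
\lambda\pi(j-1)g(j)=\sum_{i<j}(1\{i\in A\}-\pi(A))\pi(i),\qquad j\ge1 .
\]
Then for all integers $j$
\[
\lambda g(j+1)-(1-e^{-\theta j})g(j)=(1\{j\in A\}-\pi(A))1\{j\ge0\}.
\]
The sum defining $g(j)$ has absolute value at most $P(B<j)P(B\ge j)$.
By log-concavity $P(B\le i)/\pi(i)$ is nondecreasing in $i$, and
$P(B\ge i)/\pi(i)$ is nonincreasing. Comparing $i=j-1$ with a mode of
$\pi$ gives $|g|\le1/(\lambda\max\pi)$, which is $O(\sigma)$ by
Chebyshev's inequality. By~(\ref{eq.balance}),
$E[\lambda g(W+1)-(1-e^{-\theta m_1})g(W)]=0$. Therefore
\begin{equation}\label{eq.stein}
\tv(W,B)\le P(W<0)+O(\sigma)\,E|e^{-\theta W}-e^{-\theta m_1}| .
\end{equation}

If $\theta$ has a positive limit, then $\eps$ is bounded away from
zero and $\sigma=O(1)$. Lemma~\ref{lem.tail} gives $\ell=0$ for large
$n$. By~(\ref{eq.balance}) and Theorem~\ref{thm.main},
$qP(S_2>0)\le E[F(m_2)]\le E[S]/n\to0$. So the right side
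of~(\ref{eq.stein}) tends to zero. We may thus assume $\theta\to0$.

{\em Step 2: lower tails.} Lemma~\ref{lem.sens} gives
$s(\rho)-s(\rho e^{-b})\le4b/(\theta\eps)$ for $b>0$. Hence by
Theorem~\ref{thm.exp}
\[
E[e^{-bW}]\le\exp\big(-bL/\theta+4b^2/(\theta\eps)\big).
\]
Taking $b=\sqrt{\theta\eps}$ gives
$P(W<0)\le\exp(4-L\sqrt{\eps/\theta})$. This tends to zero, because
$L$ and $\eps/\theta$ are bounded away from zero and at least one of
them diverges. Taking $b=2\theta$ gives $E[e^{-2\theta W}]=O(\eps^2)$.

By Lemma~\ref{lem.couple}(b), $E[e^{-2\theta m_1}]$ is at most its
value at load $\rho e^{-4\theta}$. At that load write $m_1=S-S_2$,
and apply the Cauchy--Schwarz inequality and Theorem~\ref{thm.exp}
with $a=\pm4\theta$. This gives
\[
E[e^{-2\theta m_1}]\le
\exp\big(-2\theta s(\rho e^{-8\theta})+2\theta s_2(\rho)\big)
\le e^{-2L+64\theta/\eps}=O(\eps^2).
\]
Now $|e^{-\theta W}-e^{-\theta m_1}|\le
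(e^{-\theta W}+e^{-\theta m_1})\min\{1,\theta|Y|\}$.
By~(\ref{eq.stein}) and the Cauchy--Schwarz inequality, it suffices
to prove that
\begin{equation}\label{eq.goal}
E[\min\{1,\theta^2Y^2\}]=o(\theta/\eps).
\end{equation}

{\em Step 3: concentration of $S_2$.} Suppose that
$\eps/\theta\to\infty$, and let $a=\sqrt{\theta\eps}$. For large $n$
we have $a\ge\theta$ and $\rho e^a\le1-\eps/2$. Theorem~\ref{thm.exp}
and Lemma~\ref{lem.tail} give
\[
\log E[e^{\pm aY}]\le a+O\big(a^2/(\Lambda\theta\eps)\big)\to0 .
\]
Since $e^z+e^{-z}\ge2+z^2$, we obtain $a^2E[Y^2]\to0$, which
implies~(\ref{eq.goal}).

There remains the case $\eps\asymp\theta$, in which we must show
that $\theta Y\to0$ in probability. Let $\bm'$ be in equilibrium at
load $\rho'=\rho e^{-\theta}$, coupled so that $\bm'\le\bm$. The
argument just given, at load $\rho'$ and with $a=\theta$, shows that
$\theta(S_2'-\ell)\to0$ in probability. By Lemma~\ref{lem.tail},
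$ce^{-\theta S_2'}\to\infty$ in probability. On the other hand,
subadditivity of $1-e^{-z}$ and~(\ref{eq.balance}) give
\begin{align*}
E\big[ce^{-\theta S_2'}(1-e^{-\theta(S_2-S_2')})\big]
&\le c\sum_{k\ge2}E[e^{-\theta m_k'}-e^{-\theta m_k}]
=\alpha\theta\,(\rho E[S]-\rho'E[S'])\\
&\le\theta\,(E[S]-E[S'])+\theta^2E[S].
\end{align*}
By Theorem~\ref{thm.main} and Lemma~\ref{lem.sens},
$E[S]-E[S']\le44/\eps$ and $\theta^2E[S]\to0$. So the left side is
bounded, and this forces $\theta(S_2-S_2')\to0$ in probability. Hence
$\theta Y\to0$ in probability.
\end{proof}

Within the range of Theorem~\ref{thm.law} we can now say exactly
when the approximation of~\cite{AD} holds without a shift.

\begin{cor}\label{cor.threshold}
Assume~(\ref{eq.standing}) and $(1-q)^n=o(1-\lambda)$. Then
$\tv(S,B)\to0$ if and only if $s_2(\rho)=o(\sigma)$. This condition
always holds if $q$ is fixed. If $\lambda$ is fixed, it holds if and
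only if $nq^{3/2}\to\infty$.
\end{cor}

\begin{proof}
By~(\ref{eq.euler}), $e^{-\theta B}$ has mean $1-\lambda$ and variance
$\lambda q(1-\lambda)$. So
\[
\tv(B,B+1)=\frac{E|e^{-\theta B}-(1-\lambda)|}{2\lambda}
=O\big(\min\{\eps,\sqrt{\theta\eps}\}\big)=O(1/\sigma),
\]
and $\tv(B,B+\ell)=O(\ell/\sigma)$. Conversely, the Cauchy--Schwarz
inequality under a maximal coupling of $B$ and $B+\ell$ gives
$\ell\le(\ell+2\sigma)\,\tv(B,B+\ell)^{1/2}$. By Theorem~\ref{thm.law},
$\tv(S,B)\to0$ is therefore equivalent to
$\lfloor s_2(\rho)\rfloor=o(\sigma)$. The rounding is immaterial,
because Lemma~\ref{lem.tail} gives $s_2(\rho)\to0$ along any
subsequence on which $\sigma$ is bounded.

For fixed $q$, Lemma~\ref{lem.tail} gives
$s_2(\rho)=o(1/\eps)=o(\sigma)$. For fixed $\lambda$, it gives
$s_2(\rho)\sim\mu_2(\rho)\sim\lambda L/(n\theta^2)$, while
$\sigma\asymp\theta^{-1/2}$.
\end{proof}

\section{LCQ($d$)}\label{sec.lcqd}

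Under LCQ($d$) the numbers $v_k=\mu_k(\rho)/n$ satisfy
$v_k=1-(1-\rho v_{k-1})^{1/d}$. This is the fixed point of~\cite{AD},
evaluated at the exact load $\rho$.

\begin{theorem}\label{thm.d}
There is an absolute constant $C$ such that under LCQ($d$), for all
$n\ge1$, $d\ge2$ and $\rho\in(0,1)$,
\[
0\le E[S]-s(\rho)\le\frac{C}{1-\rho}
\min\Big\{(1-\rho)^{-1/d},\;1+\sqrt{n(1-\rho)/d}\Big\}.
\]
In particular $\sum_k|P(Q\ge k)-v_k|=(E[S]-s(\rho))/n$ tends to zero,
uniformly in $d$, when $n(1-\rho)\to\infty$.
\end{theorem}

\begin{proof}
The lower bound and the identity follow from Theorem~\ref{thm.exp}.
All implied constants below are absolute. Let
$a=2\theta(2/\eps)^{1/d}$, so that $a/\theta\le3\eps^{-1/d}$.

Suppose that $a>1/4$. Then $1/\theta\le12\eps^{-1/2}$. Let $\tilde F$
be the LCQ function with parameter $\tilde\theta=(d-1)/n\ge\theta/2$.
The ratio $F'/\tilde F'$ is proportional to
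$(1-x/n)^{d-1}e^{\tilde\theta x}$, which decreases in $x$. Since $F$
and $\tilde F$ agree at $0$ and $n$, it follows that $F\ge\tilde F$.
Lemma~\ref{lem.couple}(c), Theorem~\ref{thm.main} and
Lemma~\ref{lem.sens} give
$E[S]\le8\theta^{-1}\log(1/\eps)+40/\eps=O(1/\eps)$, which suffices.

Now suppose that $a\le1/4$. Let $\delta=\min\{\eps/2,\sqrt{\theta\eps}\}$
and $r=\rho+\delta$. Proposition~\ref{prop.reg} applies, because
$a\ge\theta e^{a/d}(1-r)^{-1/d}$ and $\beta/n\le a(1+e^a)<0.6$. Both
$\beta$ and $1+s(r)/n\le1+4d^{-1}\log(2/\eps)$ are $O(\eps^{-1/d})$.
So the last term of~(\ref{eq.reg}) is $O(\eps^{-2/d})=O(1/\eps)$. As
$s(r)-s(\rho)\le8\delta/(\theta\eps)$, we obtain
\begin{equation}\label{eq.second}
E[S]-s(\rho)=O\big(\eps^{-1}+(\theta\eps)^{-1/2}\big).
\end{equation}
This is the second bound in the minimum.

If $a\ge\eps/4$, then $1/\theta\le12\eps^{-1-1/d}$,
and~(\ref{eq.second}) implies the first bound as well. If $a<\eps/4$,
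then $\rho e^a\le\rho+2a\le1-\eps/2$ and $a\ge a_0(\rho e^a)$.
Theorem~\ref{thm.exp} and Lemma~\ref{lem.sens} give
\[
E[S]-s(\rho)\le s(\rho e^a)-s(\rho)\le\frac{16a}{\theta\eps}
\le48\,\eps^{-1-1/d}. \qedhere
\]
\end{proof}

\section{Final remarks: the longest queue}\label{sec.final}

Theorem~\ref{thm.exp} controls every level separately. Fix $\rho$,
and suppose that $\theta\to0$ and $c=n\theta\to\infty$. For LCQ this
means $q\to0$ with $nq\to\infty$. For LCQ($d$) it is the regime
$d\to\infty$, $d=o(n)$ of~\cite{AD,DS}. Then
$\theta\mu_1(r)\to\log(1/(1-r))$ and $\mu_k(r)\sim r\mu_{k-1}(r)/c$,
uniformly in $k\ge2$ and in $r$ in compact subsets of $(0,1)$.
Theorem~\ref{thm.exp}, with a suitable $a=O(\theta)$, therefore gives
for each fixed $k$
\[
E[m_k]\sim\frac{n\rho^{k-1}}{c^k}\log\frac1{1-\rho}.
\]
This confirms in equilibrium the fixed point of the fluid limit
in~\cite{DS}. With $a=-1$ the same theorem gives
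$P(m_k=0)\le\exp(-s_k(\rho/e))$. Hence the probability that some
queue holds $k$ or more packets tends to zero if $n/c^k\to0$, and to
one if $n/c^k\to\infty$. In particular, under LCQ at fixed load,
queues with two packets appear once $q\ll n^{-1/2}$, although the
birth-death law of the total occupancy persists as long as
$q\gg n^{-2/3}$.

Two questions are left open. We do not know whether the factor
$(1-\rho)^{-1/d}$ in Theorem~\ref{thm.d} can be removed. The second
concerns the law of $S$ under LCQ. If~(\ref{eq.standing}) holds and
$q\ge(\log n)/n$, then $(1-q)^n=o(q)$. Since $1-\lambda\ge1-\rho$,
every subsequence then has a further subsequence to which
Theorem~\ref{thm.heavy} or Theorem~\ref{thm.law} applies. For smaller
$q$ there are loads to which neither applies.
Theorem~\ref{thm.main} remains valid there, but we have not
identified the limit law.

\end{document}
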